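\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\cc}{\mathsf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{From Shadowing to Regret Bounds: Learning Optimal Forecasts of Chaotic PDEs from Sparse Sensors with Fourier Neural Operators}
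\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove learning guarantees for Fourier neural operators (FNOs) trained on a single record of sparse, noisy measurements of an unknown dissipative evolution equation with polynomial nonlinearity. The benchmark is the optimal nonlinear filter, which knows the equation and the law of the initial state. The dynamics may be deterministic and chaotic, and the sensors are arbitrary. Over $M$ observations, an ensemble forecast built from FNOs has total excess logarithmic loss polynomial in $\log M$ and in the logarithm of the shadowing constant of the trajectory. Whenever this constant grows at most polynomially, as it does near a hyperbolic attractor, optimal forecasts are therefore learned at the rate $1/M$ up to logarithmic factors, whatever the dimension of the attractor. Without a restriction on the shadowing constant, every method can be made to suffer linear regret. An arbitrarily weak random forcing of finitely many modes removes the restriction. This gives unconditional guarantees for the forced Navier--Stokes, Allen--Cahn, and Cahn--Hilliard equations, with constants polynomial in the inverse viscosity.
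\end{abstract}

\section{Introduction}

Fourier neural operators (FNOs) are widely used as forecast models for systems governed by evolution equations. Chandramoorthy, Sanz-Alonso, and Waniorek \cite{CSW} recently showed that FNOs learn the solution operators of a broad class of dissipative equations from polynomially many independent, noiseless pairs of complete states. They name data assimilation with learned forecast models as a motivation. When the equation is unknown, however, such pairs are rarely available. One has a single trajectory, seen through a few noisy sensors, and the best possible forecast is that of the nonlinear filter of the true equation. How long must the record be before an FNO forecasts as well as this filter?

The main obstacle is chaos. A model error $\eps$ can displace a trajectory by $\eps e^{cM}$ after $M$ steps. A direct covering argument therefore needs a number of digits of the model proportional to $M$, and yields no learning at all. Our guiding principle is that the \emph{law} of the record can be far less sensitive than the trajectory. If small defects can be absorbed by changing the random initial state, which is the shadowing property, then $O(\log M)$ digits determine this law.

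To state the result, consider on the torus $\T^d$ the equation
\begin{equation}\label{eq:pde}
\frac{du}{dt}+\mathcal Au+\mathcal D\bigl(\mathcal G(u)\bigr)=f .
\end{equation}
The Fourier multipliers $\mathcal A$ and $\mathcal D$, the polynomial $\mathcal G$, and the forcing $f$ are all unknown. Let $\cS$ be the time-$T$ solution operator and let $u_n=\cS(u_{n-1})$, with $u_0$ random. At each step we observe finitely many noisy linear functionals of $u_n$, possibly only one. For any $K\ge1$, we construct an ensemble forecast from FNOs whose regret against the optimal filter satisfies
\begin{equation}\label{eq:informal}
\Reg_M\lesssim \log^r(MK)+M\,\Prob(\cc_M>K).
\end{equation}
Here $\cc_M$ is the condition number of the linearized shadowing problem along the trajectory. The exponent $r$ does not depend on the number of active modes. No mixing, observability, or persistence of excitation is assumed.

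The proof has four steps. We first approximate $\cS$ on smooth states by FNOs of polylogarithmic size. We next show that adding tiny random kicks to the true dynamics barely changes the law of the record. This is the central step, and it rests on a nearly volume-preserving transport between true and perturbed trajectories. We then dominate the kicked dynamics by an FNO model with additive inflation. Finally, we replace the exact filter of that model by an ensemble of polynomial size.

The scope of the result is as follows. Inequality \eqref{eq:informal} holds for every equation in our class, but we cannot bound $\cc_M$ for deterministic Navier--Stokes flow in a chaotic regime. With weak random forcing no such bound is needed. We learn forecasts, and do not claim to recover $\cS$, which sparse sensors need not determine. As in \cite{CSW}, training is a global search over the FNO class.

\subsection{Related Works}

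\paragraph{Operator Learning and Learned Forecast Models}
FNOs were introduced in \cite{FNO}. The idea of bounding their size by emulating a spectral method is due to \cite{KLM}, and \cite{CSW} developed it into learning bounds that are uniform over classes of equations. Accuracy of data assimilation with a learned model is proved in \cite{SW,LS}, for observations rich enough to synchronize the model with the truth. The sample complexity bounds in \cite{LS} are finite-dimensional and use full-state training data. Training through a filter on partial observations is an established method \cite{CSWil}. For noiseless continuous-time observations, \cite{Cal} proves existence and universal approximation of the forecasting map under an observability condition.

\paragraph{Prediction from Partial Observations}
Polylogarithmic regret against the Kalman filter is known for linear systems \cite{TP}, and the optimal prediction risk is known for finite-state hidden Markov models \cite{HJW}. Context lengths for continuous-state models with dynamic noise are studied in \cite{Short}. The bounds of \cite{DBH} for nonlinear systems are expressed through linear observers. For deterministic dynamics with observation noise, \cite{SA,MMNP} prove consistency of forecasts and of maximum likelihood. We know of no earlier rate for learning the optimal filter of a deterministic chaotic system. Our aggregation step is the standard mixture argument \cite{YB}, with the tempered variant of \cite{Zhang}.

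\paragraph{Shadowing, Coupling, and Particle Filters}
Finite-time shadowing constants come from the validation of numerical orbits \cite{SY}; see \cite{CLP} for shadowing in parabolic equations. The minimum-norm correction that we use is that of least squares shadowing \cite{WHB}. A link between shadowing and parameter estimation was observed in \cite{Hung}, and stochastic stability of hyperbolic attractors is classical \cite{Kifer}. Shadowing orbits can be statistically atypical \cite{CW}, so their existence does not suffice here: we must also control a Jacobian. Matching low modes while high modes contract is the standard coupling for randomly forced PDEs \cite{KS}. We also use Gevrey smoothing \cite{FT} and the likelihood martingale of the particle filter \cite{DM}.

\subsection{Main Contributions and Outline}
Section~\ref{sec:background} fixes notation. The contributions are the following.
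\begin{itemize}
\item \textbf{Optimal forecasts of deterministic equations.} Theorem~\ref{thm:learning} proves \eqref{eq:informal}, using the approximation bound in Theorem~\ref{thm:approx}. Corollary~\ref{cor:uses} extends the guarantee to long lead times and to the entire hidden field.
\item \textbf{Hyperbolic dynamics and lower bounds.} Corollary~\ref{cor:hyp} gives polylogarithmic regret under weak forms of hyperbolicity. Proposition~\ref{prop:lower} shows that this is optimal up to the power of the logarithm, and that the shadowing constant cannot be removed.
\item \textbf{Unconditional bounds under weak random forcing.} Theorem~\ref{thm:forced} allows random kicks on any subspace of the low modes. If all low modes are kicked, the regret is polylogarithmic in $M$ and in the inverse size of the kicks. Section~\ref{ssec:examples} treats the Navier--Stokes, Allen--Cahn, and Cahn--Hilliard equations.
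\end{itemize}

\section{Fourier Neural Operators and Forecasts}\label{sec:background}

\subsection{Background: Function Spaces}
Fix $a>d/2$ and $\beta>0$, and put $\gamma=\min\{1,\beta\}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. For $u:\T^d\to\R^{d_*}$ and $\mu\ge0$, let
\[
\|u\|_\mu^2=\sum_{k\in\mathbb Z^d}\langle k\rangle^{2a}e^{2\mu|k|^\gamma}|\hat u(k)|^2 .
\]
We write $\|u\|=\|u\|_0$ for the $H^a$ norm, and $\Pi_N$ for the projection onto the modes $|k|\le N$. The state space is $H=\mathcal PH^a$, where $\mathcal P$ is a known orthogonal projection that commutes with translations. It may impose, for example, zero mean or incompressibility. The polynomial $\mathcal G$ maps $\R^{d_*}$ to $\R^{\tilde d}$ and has degree at most $p\ge1$.

Throughout, $r,r_0,r_1,r_2\ge1$ depend only on $d,d_*,\tilde d,a,\beta,p$. The value of $r$ may change from line to line.

\subsection{Fourier Neural Operators}
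We use the architecture of \cite[Section 2]{CSW}. An FNO with cutoff $N$ acts on the values of a function on the uniform grid with $(2N+1)^d$ points. These values are identified with the trigonometric interpolant $\mathcal I_Nu$. The FNO consists of a pointwise linear lifting, hidden layers
\[
v\longmapsto \mathcal I_N\operatorname{ReLU}(Wv+\mathcal Kv+c),
\]
and a pointwise linear output map. Here $W$ is a matrix, $\mathcal K$ is a matrix-valued Fourier multiplier, and $c$ is a trigonometric polynomial.

For an integer $X\ge2$, let $\Sigma(X)$ consist of the FNOs whose depth, width, and cutoff are at most $X$, and whose real parameters are multiples of $2^{-X}$ bounded by $2^X$. Counting parameters gives $\log|\Sigma(X)|\le X^r$.

\subsection{Observations and Regret}
The data are
\begin{equation}\label{eq:obs}
y_n=\cH_nu_n+\sigma\xi_n,\qquad 1\le n\le M,
\end{equation}
where $M\ge2$, $\sigma\in(0,1]$, and the $\xi_n$ are independent standard Gaussian vectors in $\R^m$, independent of the trajectory. The sensors $\cH_n:H\to\R^m$ are known linear maps whose coordinates have norm at most one. Normalized point values are allowed.

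Let $\pp$ be the density of $y=(y_1,\dots,y_M)$, and let $\pp_n$ be the conditional density of $y_n$ given the earlier observations. Thus $\pp_n$ is the forecast of the optimal filter. A \emph{forecaster} produces a density $\hat\pp_n$ from the earlier observations and an independent random seed. With $\hat\pp(y)=\prod_n\hat\pp_n(y_n)$, its regret is
\[
\Reg_M=\sum_{n=1}^M\E\,\KL(\pp_n\,\|\,\hat\pp_n)=\E\log\frac{\pp(y)}{\hat\pp(y)} .
\]

For $h\ge0$, define the widened Gaussian density
\[
g_h(z)=\prod_{i=1}^m\frac{\exp\bigl(-(|z_i|-h)_+^2/2\sigma^2\bigr)}{\sqrt{2\pi}\,\sigma+2h},\qquad z\in\R^m .
\]
Then $g_0$ is the density of the observation noise. Comparing numerators and denominators gives
\begin{equation}\label{eq:flat}
g_h(z)\le(1+t/\sigma)^m\,g_{h+t}(z')\qquad\text{if }|z-z'|_\infty\le t .
\end{equation}

\section{Deterministic Dissipative Models}\label{sec:det}

In this section $u_n=\cS(u_{n-1})$, so the only randomness in the trajectory is the initial state.

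\subsection{Class of Operators}
For $\kappa\ge U\ge2$, let $\mathsf S(\kappa,U)$ be the class of time-$T$ solution operators of equations \eqref{eq:pde} that satisfy the following condition.

\begin{condition}\label{cond:pde}
\begin{enumerate}[label=(\Roman*)]
\item (Coefficients) The multiplier $\mathcal A$ commutes with $\mathcal P$ and has Hermitian symbol, and $\mathcal D=\mathcal P\mathcal D$. The coefficients of $\mathcal G$ are bounded by $\kappa$, the forcing lies in $H$, and
\[
\kappa^{-1}|k|^\beta I\preceq\hat{\mathcal A}(k)\preceq\kappa|k|^\beta I,\qquad
|\hat{\mathcal D}(k)|\le\kappa\langle k\rangle^{\beta/2},\qquad
\|f\|_{1/\kappa}\le\kappa,\qquad \kappa^{-1}\le T\le\kappa .
\]
\item (Boundedness) If $u(0)\in H$ and $\|u(0)\|\le U$, the mild solution exists on $[0,T]$ and satisfies $\|u(t)\|\le\kappa$ there.
\end{enumerate}
\end{condition}

The equations have the same form as the polynomial models of \cite{CSW}. We assume a Gevrey forcing and an a priori bound, in place of a convergent numerical scheme. The class grows with $\kappa$. The next lemma, proved in Appendix~\ref{app:approx}, collects the consequences of dissipation that we need.

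\begin{lemma}\label{lem:pde}
There are $N_0=\kappa^{r_0}$ and $2\le L\le\exp(\kappa^r)$ with the following property. Put $\Pi=\Pi_{N_0}$ and $\lambda=N_0^{-\gamma}$. Every $\cS\in\mathsf S(\kappa,U)$ is analytic near the ball $\|u\|\le U$ of $H$. On that ball, for all $N\ge1$,
\begin{gather*}
\|\cS(u)\|_\lambda\le\kappa+1,\qquad \|\cS'(u)\|\le L,\qquad \|\cS''(u)\|\le L,\\
\|(I-\Pi)\cS'(u)\|\le\tfrac14,\qquad \|\cS'(u)(I-\Pi_N)\|\le LN^{-\beta/2}.
\end{gather*}
\end{lemma}

We call $\mathsf V=\Pi H$ the space of \emph{low modes}. Its dimension $d_0$ is at most $\kappa^r$. We also use the closed convex sets
\[
\mathsf X=\{u\in H:\|u\|\le U,\ \|u\|_\lambda\le\kappa+7\},\qquad \mathsf B=\{u\in H:\|u\|\le\kappa\},
\]
and their nearest-point projections $\pi_{\mathsf X}$ and $\pi_{\mathsf B}$ in $H^a$.

\subsection{Approximation Bound}
After one step, a trajectory that remains in the ball of radius $U$ lies in $\mathsf X$. It is therefore enough to approximate $\cS$ on this set.

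\begin{theorem}[Approximation Bound]\label{thm:approx}
For $0<\eps<1/2$ there is an integer $X_\eps\le(\kappa\log\eps^{-1})^r$ such that every $\cS\in\mathsf S(\kappa,U)$ admits $\Psi\in\Sigma(X_\eps)$ with
\[
\sup_{u\in\mathsf X}\|\Psi(u)-\cS(u)\|\le\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:approx}. It follows the emulation strategy of \cite{KLM,CSW}, with Gevrey regularity in space and extrapolation in time.

\subsection{Learning Bound}

\subsubsection{Initial Laws and the Shadowing Constant}
A probability density $\rho$ on a Euclidean space has \emph{scale} $b$ if
\[
\int\inf_{|z|\le t}\rho(x+z)\,dx\ge1-t/b\qquad\text{for all }t>0 .
\]
The uniform density on $[-b,b]$ has scale $b$. A product of densities with scales $b_i$ has scale $(\sum_ib_i^{-1})^{-1}$. We fix $b\in(0,1]$.

\begin{condition}\label{cond:init}
\begin{enumerate}[label=(\Roman*)]
\item (Boundedness) Almost surely, $\|u_n\|\le U-1$ for all $n\ge0$.
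\item (Spread) For every $N\ge1$, the conditional law of $\Pi_Nu_0$ given $(I-\Pi_N)u_0$ has a density on $\Pi_NH$ with scale $bN^{-\kappa}$.
\end{enumerate}
\end{condition}

Part (II) holds, for suitable $b$ and $\kappa$, if $u_0$ has independent, uniformly distributed coefficients with algebraically decaying widths in a trigonometric basis of $H$.

\begin{definition}[Shadowing Constant]\label{def:shadow}
The random variable $\cc_M$ is the least $c$ with the following property. For all $e_1,\dots,e_M\in H$ there are $w_0,\dots,w_M\in H$ such that
\begin{equation}\label{eq:shadow}
w_n=\cS'(u_{n-1})w_{n-1}+e_n\quad(1\le n\le M),\qquad \max_n\|w_n\|\le c\sum_n\|e_n\| .
\end{equation}
\end{definition}

Taking $w_0=0$ gives $\cc_M\le L^M$. The freedom to choose $w_0$ lets one cancel unstable directions, so $\cc_M$ can stay bounded even when there are positive Lyapunov exponents.

\subsubsection{The Ensemble Forecaster}\label{sssec:alg}
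Given $K\ge1$, set
\[
s_*=\Bigl(\frac{b\sigma}{MK}\Bigr)^{\kappa^{r_1}},\qquad \eps=\frac{s_*}{20LM},\qquad
J=\Bigl\lceil\Bigl(\frac{MK}{b\sigma}\Bigr)^{m\kappa^{r_2}\log(2/\sigma)}\Bigr\rceil ,
\]
where $r_1$ and then $r_2$ are chosen large enough in Appendix~\ref{app:learning}. Define the inflation schedule
\[
\alpha_n=\max\{2^{2-n}\kappa,\,2\eps\},\qquad s_n=s_*+10L\alpha_n,\qquad h_n=\sigma/M+4\alpha_n .
\]
For $\Psi\in\Sigma:=\Sigma(X_\eps)$, let $\Phi_\Psi=\pi_{\mathsf B}\circ\Psi\circ\pi_{\mathsf X}$. Run the following bootstrap particle filter, with all $\zeta_n^i$ independent and uniform on the unit ball of $\mathsf V$.
\begin{enumerate}
\item Start from $v_1^i=s_1\zeta_1^i$, for $1\le i\le J$.
\item At time $n$, issue the forecast $\hat\pp_n^\Psi=J^{-1}\sum_ig_{h_n}(\,\cdot-\cH_nv_n^i)$.
\item After seeing $y_n$, draw $J$ independent parents $\tilde v^i_n$ from the ensemble, choosing $v_n^j$ with probability proportional to $g_{h_n}(y_n-\cH_nv_n^j)$. Set $v_{n+1}^i=\Phi_\Psi(\tilde v_n^i)+s_{n+1}\zeta_{n+1}^i$.
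\end{enumerate}
Let $\Sigma_+$ be $\Sigma$ together with one fallback element, whose forecast is always $g_\kappa$. The learned forecast weights the candidates by their likelihood:
\begin{equation}\label{eq:mix}
\hat\pp_n=\sum_{\Psi\in\Sigma_+}W_n(\Psi)\,\hat\pp_n^\Psi,\qquad W_n(\Psi)\propto\prod_{j<n}\hat\pp_j^\Psi(y_j).
\end{equation}
The procedure uses neither the coefficients of \eqref{eq:pde} nor the law of $u_0$.

\subsubsection{Main Result}

\begin{theorem}[Learning Bound]\label{thm:learning}
Let $\cS\in\mathsf S(\kappa,U)$ and suppose that Condition~\ref{cond:init} holds. For every sequence of sensors, the forecaster \eqref{eq:mix} satisfies
\begin{equation}\label{eq:main}
\Reg_M\le m\Bigl(\kappa\log\frac{MK}{b\sigma}\Bigr)^r+2mM\log(1+\kappa/\sigma)\,\Prob(\cc_M>K).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:learning}. For fixed $\kappa,m,\sigma,b$, the FNOs have size polylogarithmic in $MK$ and the ensembles have size polynomial in $MK$. The degree of the latter polynomial grows with $\kappa$. If a suitable $K$ is not known, one can mix the forecasters for $K=2^j$, $j\ge1$, with prior weights $1/(j(j+1))$. This adds $\log(j(j+1))$ to the bound.

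\begin{corollary}\label{cor:uses}
Let $\mathcal R$ denote the right-hand side of \eqref{eq:main}.
\begin{enumerate}[label=(\roman*)]
\item (Lead times) For every $1\le\ell\le M$,
\[
\sum_{n=0}^{M-\ell}\E\,\KL\bigl(\pp(y_{n+1:n+\ell}\mid y_{1:n})\,\big\|\,\hat\pp(y_{n+1:n+\ell}\mid y_{1:n})\bigr)\le\ell\,\mathcal R .
\]
\item (Hidden field) Suppose that the sensors at time $n$ include the normalized point value of $u_n$ at a location $x_n$. Let the $x_n$ be known, uniform on $\T^d$, and independent of each other and of everything else. Let $\bar v_n$ be the $W_n$-weighted ensemble mean, with the fallback contributing zero. Then, for some $n_0\le\kappa^r$,
\[
\sum_{n=n_0}^M\E\bigl\|\bar v_n-\E[u_n\mid y_{1:n-1},x_{1:n-1}]\bigr\|_{L^2}^2\le r\kappa^2\mathcal R .
\]
\item (One FNO at a time) If $\Psi_n\in\Sigma_+$ is drawn with probability proportional to $W_n(\Psi)^{1/2}$, then
\[
\sum_{n=1}^M\E\,\TV(\pp_n,\hat\pp_n^{\Psi_n})^2\le2\mathcal R .
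\]
\end{enumerate}
\end{corollary}

By (i), the excess loss grows at most linearly in the lead time. By (ii), one moving sensor is enough to learn the Bayes estimate of the whole field.

\subsection{Examples and Lower Bounds}
Let $(\bar u_n)_{n\ge0}$ be a trajectory in the ball of radius $U$, and let $\mathcal J_{n,j}$ be its linearized propagator from time $j$ to time $n$. We say that it has a \emph{dichotomy with constant $A$} if there are projections $\mathcal Q_n$, intertwined by the propagators, such that the propagators are invertible between their ranges and
\[
\|\mathcal J_{n,j}(I-\mathcal Q_j)\|\le A\quad(n\ge j),\qquad \|\mathcal J_{n,j}\mathcal Q_j\|\le A\quad(n<j).
\]
No exponential decay is required, so neutral directions are allowed.

\begin{corollary}[Learning Hyperbolic Dynamics]\label{cor:hyp}
In the setting of Theorem~\ref{thm:learning}, a suitable choice of $K$ gives $\Reg_M=O(\log^rM)$ in each of the following cases.
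\begin{enumerate}[label=(\roman*)]
\item For some constant $A$, almost every trajectory satisfies $\sum_{n\ge0}\|u_n-\bar u_n\|\le1/(2AL)$ for some trajectory $(\bar u_n)$ that has a dichotomy with constant $A$.
\item There are $\delta,C>0$ such that $\E\,\cc_M^\delta\le CM^C$ for all $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Along $(\bar u_n)$, the sequence
\[
w_n=\sum_{j\le n}\mathcal J_{n,j}(I-\mathcal Q_j)e_j-\sum_{j>n}\mathcal J_{n,j}\mathcal Q_je_j
\]
solves \eqref{eq:shadow} with $c=A$. Along $(u_n)$, it leaves residuals whose norms sum to at most $\frac12\sum_n\|e_n\|$. Iterating gives $\cc_M\le2A$, which proves (i). For (ii), take $K=(CM^{C+1})^{1/\delta}+1$ and use Markov's inequality.
\end{proof}

Case (i) covers initial laws supported close enough to a uniformly hyperbolic attractor. There $\mathcal Q_n$ projects onto the unstable bundle, and nearby trajectories converge exponentially to trajectories on the attractor. Case (ii) is much weaker. Indeed, $\cc_M$ is the maximum over $n$ of the cost of absorbing a unit defect at time $n$. It suffices that these costs have a uniformly bounded moment of some positive order, which allows arbitrarily close tangencies between stable and unstable directions.

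\begin{proposition}[Lower Bounds]\label{prop:lower}
In each statement below, the class, the sensors, and the initial law are fixed independently of $M$, and Condition~\ref{cond:init} holds for the equations used.
\begin{enumerate}[label=(\roman*)]
\item There is a family of forced heat equations, with $\cc_M\le1$, on which every forecaster has worst-case regret at least $\frac12\log M-C$.
\item There are a class $\mathsf S(\kappa,U)$ and $c>0$ such that every forecaster has worst-case regret at least $cM$ for all large $M$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In (ii), a long quiet phase erases the initial randomness. A chaotic phase then reads out the digits of the coefficients, which the optimal filter knows and the learner does not. Since $\cc_M\le L^M$, the example also shows that the dependence on $K$ in \eqref{eq:main} cannot be $o(\log K)$.

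\section{Dissipative Models with Random Forcing}\label{sec:forced}

\subsection{Learning Bound}
We now let
\begin{equation}\label{eq:kicked}
u_n=\cS(u_{n-1})+\eta_n .
\end{equation}
The kicks $\eta_n$ are independent of each other and of $u_0$, and $\|\eta_n\|\le1$. They have a common known density with scale $b$ on a subspace $\mathsf V'\subseteq\mathsf V$. The choice $\mathsf V'=\{0\}$ is the deterministic case.

We make two changes. Every particle receives an independent copy of the kick at each step, including the first. In Definition~\ref{def:shadow}, the recursion is only required to hold modulo $\mathsf V'$, which can only decrease $\cc_M$.

\begin{theorem}[Learning Bound]\label{thm:forced}
Theorem~\ref{thm:learning} and Corollary~\ref{cor:uses} hold for \eqref{eq:kicked}. If $\mathsf V'=\mathsf V$, then Condition~\ref{cond:init}(II) is not needed, and the forecaster with $K=1$ satisfies
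\[
\Reg_M\le m\Bigl(\kappa\log\frac{M}{b\sigma}\Bigr)^r
\]
for every $\cS\in\mathsf S(\kappa,U)$ and every initial law satisfying Condition~\ref{cond:init}(I).
\end{theorem}

The bound is sublinear even for $b=\exp(-M^{1/(2r)})$. The kicked system need not be ergodic.

\subsection{Examples: Forecasting Classical Dissipative PDEs}\label{ssec:examples}
On $\T^2$, with $a=2$ and $\nu\in(0,1]$, consider the three polynomial examples of \cite{CSW}:
\begin{align*}
&\text{Navier--Stokes:}&&\partial_tu-\nu\Delta u+\mathcal P\nabla\cdot(u\otimes u)=f,\\
&\text{Allen--Cahn:}&&\partial_tu-\nu\Delta u+u^3-u=0,\\
&\text{Cahn--Hilliard:}&&\partial_tu+\nu\Delta^2u-\Delta(u^3-u)=0.
\end{align*}
The space $H$ consists of mean-zero divergence-free fields in the first case, of all functions in the second, and of mean-zero functions in the third. We have $\beta=2,2,4$, respectively.

\begin{corollary}[Forecasting Navier--Stokes, Allen--Cahn, and Cahn--Hilliard]\label{cor:examples}
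Fix $T$, a bound on $\|u_0\|$, and a real analytic forcing $f\in H$ in the first case. There is $C$, independent of $\nu$, such that Conditions~\ref{cond:pde} and~\ref{cond:init}(I) hold with $\kappa\le C\nu^{-r}$, with or without kicks. Moreover, suppose that the kicks have a density with scale $b$ on $\Pi_NH$ for some $N\ge\kappa^{r_0}$. Then, for arbitrary sensors and an arbitrary law of $u_0$ obeying the fixed bound,
\[
\Reg_M\le m\Bigl(N\log\frac M{b\sigma}\Bigr)^r .
\]
\end{corollary}

The estimates are given in Appendix~\ref{app:examples}. With $N=\kappa^{r_0}$, an average excess loss $\delta$ is reached after $m\operatorname{poly}(\nu^{-1})\,\delta^{-1}$ observations, up to logarithmic factors.

\section{Conclusions}
A single sparse and noisy record suffices to learn optimal forecasts of an unknown dissipative equation. The price of chaos is controlled by the logarithm of a shadowing constant, and very weak random forcing bounds this price for every equation in the class. Three questions remain open: bounding $\cc_M$ for chaotic Navier--Stokes flow without kicks, treating nonlinearities of finite smoothness, and replacing the search over $\Sigma$ by efficient training.

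\appendix

\section{Proof of Approximation Bound}\label{app:approx}

\subsection{Local Estimates}
Since $|k|^\gamma$ is subadditive and $a>d/2$, we have $\|vw\|_\mu\le r\|v\|_\mu\|w\|_\mu$ for all $\mu\ge0$. Let $\mu(t)$ be either a constant in $[0,1/(2\kappa)]$ or the function $t/(2\kappa)$. On $\mathbb Z^d$ we have $|k|^\gamma\le|k|^\beta$. Hence, for $0\le t'<t\le1$,
\[
\|e^{-(t-t')\mathcal A}w\|_{\mu(t)}\le\|w\|_{\mu(t')},\qquad
\|e^{-(t-t')\mathcal A}\mathcal Dw\|_{\mu(t)}\le\kappa^r(t-t')^{-1/2}\|w\|_{\mu(t')} .
\]
Consider the Duhamel integral
\[
u\longmapsto\int_0^te^{-(t-t')\mathcal A}\bigl(f-\mathcal D\mathcal G(u(t'))\bigr)\,dt'
\]
on the ball of radius $11\kappa$ for the norm $\sup_{t\le t_0}\|u(t)\|_{\mu(t)}$. By the estimates above, we can choose $t_0\in[\kappa^{-r},1]$, with $j_0=T/t_0$ an integer, so that this map is bounded by $1$ and is $\frac12$-Lipschitz. The same holds for complex-valued functions, and with $\Pi_N$ in front of the integral.

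By the contraction principle, for data of norm at most $10\kappa$, the solution map on $[0,t_0]$ is holomorphic and $2$-Lipschitz, and
\begin{equation}\label{eq:local}
\|u(t)\|_{\mu(t)}\le\|u(0)\|_{\mu(0)}+1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
By Condition~\ref{cond:pde}(II), we can iterate the local estimates $j_0$ times. Use $\mu=0$ on all intervals but the last, and $\mu(t)=t/(2\kappa)$ on the last. With $\lambda_*=t_0/(2\kappa)$, this gives
\[
\|\cS(u)\|_{\lambda_*}\le\kappa+1,\qquad \|\cS'(u)w\|_{\lambda_*}\le2^{j_0}\|w\| .
\]
Choose $r_0$ so that $2^{j_0}\exp(-\lambda_*N_0^\gamma)\le\frac14$. Then $\lambda\le\lambda_*$ and $\|(I-\Pi)\cS'(u)\|\le\frac14$.

The same iteration extends $\cS$ holomorphically to the complex ball of radius $2^{-j_0}$ about $u$, with norm at most $\kappa+1$. Cauchy's estimate gives $\|\cS''(u)\|\le r\kappa4^{j_0}$.

Finally, let $w(t)$ solve the linearized equation, with $\Pi_Nw(0)=0$ and $\|w(0)\|=1$. The Lipschitz bound for the Duhamel integral gives
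\[
\sup_{t\le t_0}\|w(t)-e^{-t\mathcal A}w(0)\|\le\kappa^r\sup_{t\le t_0}\int_0^t(t-t')^{-1/2}e^{-t'N^\beta/\kappa}\,dt'\le\kappa^rN^{-\beta/2}.
\]
Also $\|e^{-t_0\mathcal A}w(0)\|\le\kappa^rN^{-\beta/2}$. Hence $\|w(T)\|\le2^{j_0}\kappa^rN^{-\beta/2}$. Since $j_0\le\kappa^r$, we may take $L=\exp(\kappa^r)$.
\end{proof}

\subsection{Construction of the FNO}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Write $Y=\kappa\log\eps^{-1}$.

\emph{Discretization in space.} Let $u(0)\in\mathsf X$. Apply \eqref{eq:local} with $\mu=\lambda$ for $t\le t_0$, and with growing radius from time $t-t_0$ for $t>t_0$. This gives $\|u(t)\|_\lambda\le\kappa+8$ on $[0,T]$, so
\[
\|(I-\Pi_N)u(t)\|\le\delta_N:=(\kappa+8)e^{-\lambda N^\gamma}.
\]
Let $u^N$ solve the Galerkin system
\[
\dot v=\mathcal F(v):=\Pi_N\bigl(f-\mathcal Av-\mathcal D\mathcal G(v)\bigr),\qquad v(0)=\Pi_N\mathcal P\mathcal I_{pN}u(0).
\]
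The $L^2$ norm of an interpolant is controlled by its largest grid value, so the initial error is at most $rN^a\delta_N$. Subtract the two Duhamel formulas on an interval of length $t_0$. The largest error $e$ on this interval and the error $e_0$ at its start satisfy $e\le e_0+\frac12e+2\delta_N$, provided that $e_0\le1$. Thus
\[
\sup_{t\le T}\|u(t)-u^N(t)\|\le2^{j_0}rN^a\delta_N\le\eps/4
\]
for an integer $N\le Y^r$.

\emph{Discretization in time.} On the complex ball of radius $\kappa+4$ in $\Pi_NH$, the field $\mathcal F$ and its Lipschitz constant are bounded by some $A\le Y^r$. Let $\|v\|\le\kappa+2$. For complex $\tau$ with $|\tau|\le1/A$, the exact flow and the Euler iterates $E_j(\tau)v=(I+\frac\tau j\mathcal F)^jv$ are holomorphic in $\tau$ and stay within distance one of $v$. The extrapolated method
\[
\sum_{j=1}^Qc_jE_j(\tau)v,\qquad c_j=\prod_{i\le Q,\ i\ne j}\frac j{j-i},
\]
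has order $Q$, meaning that its local error is $O(\tau^{Q+1})$ \cite[Section II.9]{HNW}. We have $\sum_jc_j=1$ and $\sum_j|c_j|\le(2e)^Q/2$, so the local error is at most $6^Q$ on the disc. By the Schwarz lemma, it is at most $2^{-Q}$ for $0<\tau\le1/(12A)$.

Take $j_1=\lceil12AT\rceil$ equal steps. The exact flow over one step is $2$-Lipschitz, so the global error is at most $2^{j_1-Q}$. This is below $\eps/4$ for some $Q\le Y^r$.

\emph{Emulation.} Store $Q$ copies of the state on the grid with cutoff $pN$. This grid represents $\mathcal G(v)$ exactly for $v\in\Pi_NH$. The scheme is then a composition of at most $Y^r$ stages of the form $v\mapsto\mathcal K(v,\mathcal G(v))+c$. Here $\mathcal G$ acts pointwise on each copy, and the multiplier $\mathcal K$ and the bias $c$ have coefficients bounded by $\exp(Y^r)$. The exact states have grid values bounded by $\kappa^r$. Within distance one of these values, each stage is $\exp(Y^r)$-Lipschitz.

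It therefore suffices to replace $\mathcal G$ by a ReLU network with error $\exp(-Y^r)$ on a cube of side $\kappa^r$. Multiplication on a bounded interval can be approximated to accuracy $\delta$ by ReLU networks of size $O(\log\delta^{-1})$ \cite{Yar}. So there is such a network of size $Y^r$, with weights bounded by $\exp(Y^r)$; see also \cite[Appendix A]{CSW}. Affine maps are implemented through $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$. We obtain an FNO within $\eps/4$ of the scheme, with depth, width, and cutoff at most $Y^r$ and parameters at most $\exp(Y^r)$.

On $\mathsf X$, the output of such an FNO is $\exp(Y^r)$-Lipschitz in its parameters, by induction over the layers. Rounding the parameters to multiples of $2^{-X_\eps}$, for a large enough $X_\eps\le Y^r$, adds at most $\eps/4$ to the error.
\end{proof}

\section{Proof of Learning Bounds}\label{app:learning}

We treat \eqref{eq:kicked}, which contains the deterministic case. Put $\bar\cS=\cS\circ\pi_{\mathsf X}:H\to\mathsf B$. By Lemma~\ref{lem:pde}, $\bar\cS$ is $L$-Lipschitz and $(I-\Pi)\bar\cS$ is $\frac14$-Lipschitz. By Theorem~\ref{thm:approx}, there is $\Psi_*\in\Sigma$ such that $\Phi_*=\Phi_{\Psi_*}$ is within $\eps$ of $\bar\cS$ on all of $H$.

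Let $z\in\mathsf B$, let $\Phi:H\to\mathsf B$ be continuous, and let $\tilde s,\tilde h$ be nonnegative sequences. Consider the chain
\[
v_1=z+\eta_1+\tilde s_1\zeta_1,\qquad v_n=\Phi(v_{n-1})+\eta_n+\tilde s_n\zeta_n,
\]
with $\zeta_n$ independent and uniform on the unit ball of $\mathsf V$. It defines a probability density for the record,
\[
\qq[z,\Phi,\tilde s,\tilde h](y)=\E\prod_{n=1}^Mg_{\tilde h_n}(y_n-\cH_nv_n).
\]
The particle filter for $\Psi_*$ approximates the model $\qq_*:=\qq[0,\Phi_*,s,h]$, where $s$ and $h$ are the schedules of Section~\ref{sssec:alg}.

\subsection{Stability of the Law of the Record}

\begin{lemma}\label{lem:transport}
For $r_1$ large enough, there is a function $0\le\pp^\circ\le\pp$ such that
\[
\int\pp^\circ\ge1-\Prob(\cc_M>K)-\frac1M,\qquad
\pp^\circ\le2e^m\,\E\,\qq\bigl[\cS(u_0),\bar\cS,s_*,\sigma/M\bigr].
\]
Here $s_*$ and $\sigma/M$ denote constant sequences. If $\mathsf V'=\mathsf V$, this holds without Condition~\ref{cond:init}(II) and without the term $\Prob(\cc_M>K)$.
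\end{lemma}

\begin{proof}
\emph{Step 1: finitely many random inputs.} Let $N_1=\lceil(2KL)^{2/\beta}\rceil$ and $\mathsf V_0=\Pi_{N_1}H$. Suppose that $\cc_M\le K$. Replacing $w_0$ by $\Pi_{N_1}w_0$ in a solution of \eqref{eq:shadow} creates a residual of norm at most $\frac12\sum_n\|e_n\|$, by Lemma~\ref{lem:pde}. Iterating, we can solve \eqref{eq:shadow} modulo $\mathsf V'$ with $w_0\in\mathsf V_0$ and constant $2K$.

Condition on $\bar u=(I-\Pi_{N_1})u_0$, and consider the Euclidean spaces
\[
\mathsf W=\mathsf V_0\times(\mathsf V')^M\ \subseteq\ \mathsf E=\mathsf V_0\times\mathsf V^M .
\]
The random input $\omega=(\Pi_{N_1}u_0,\eta_1,\dots,\eta_M)$ has a density $\varrho$ on $\mathsf W$ with scale $b/(N_1^\kappa+M)$. Call $\omega$ \emph{good} if its kicks have norm at most one and its trajectory satisfies $\cc_M\le K$ and $\|u_n\|\le U-1$ for $n\le M$.

\emph{Step 2: low modes as coordinates.} For $x=(x_0,\dots,x_M)\in\mathsf E$, set
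\begin{align*}
\mathsf u_0(x)&=\bar u+x_0,&\mathsf u_n(x)&=x_n+(I-\Pi)\cS(\mathsf u_{n-1}(x)),\\
F_0(x)&=x_0,&F_n(x)&=x_n-\Pi\cS(\mathsf u_{n-1}(x)).
\end{align*}
These maps are defined on the open set $\mathsf O$ where $\|\mathsf u_n(x)\|<U$ for all $n$. We have $\mathsf u_n=\cS(\mathsf u_{n-1})+F_n$, so $\mathsf u(x)$ is the trajectory with input $F(x)$. The map $F$ is injective and its derivative is block unit triangular. Hence it is a volume-preserving diffeomorphism onto its image.

Although $F^{-1}$ can have exponentially large derivatives, $F$ and $\mathsf u$ do not. Lemma~\ref{lem:pde} gives
\[
\|\mathsf u_n'\|\le1+\tfrac14\|\mathsf u_{n-1}'\|,\qquad
\|\mathsf u_n''\|\le L\|\mathsf u_{n-1}'\|^2+\tfrac14\|\mathsf u_{n-1}''\| .
\]
Thus $\|\mathsf u_n'\|\le\frac43$ and $\|\mathsf u_n''\|\le3L$, and both $\|F'\|$ and $\|F''\|$ are at most $B:=5L^2\sqrt{M+1}$. If $F(x)$ is good, the ball of radius $\frac12$ about $x$ lies in $\mathsf O$, by induction on $n$.

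Let $G$ be the component of $F$ in $\mathsf W^\perp$, and let $K_1=2K(M+1)$. We claim that if $F(x)$ is good, then $G'(x)$ is onto and its pseudoinverse satisfies
\begin{equation}\label{eq:pinv}
\|G'(x)^+\|\le K_1 .
\end{equation}
Given $e=(0,e_1,\dots,e_M)\in\mathsf W^\perp$, take the solution $w$ from Step 1, and put $\dot x=(w_0,\Pi w_1,\dots,\Pi w_M)$. Both $e_n$ and $\mathsf V'$ lie in $\mathsf V$, so induction gives $\mathsf u_n'(x)\dot x=w_n$. Therefore $G'(x)\dot x=e$ and $|\dot x|\le K_1|e|$, which proves \eqref{eq:pinv}. It follows that $G'$ is onto, with $\|(G')^+\|\le2K_1$, on the ball of radius $1/(2BK_1)$ about $x$.

\emph{Step 3: transport.} Put $\tau=\sqrt M\,s_*$ and $t=3BK_1\tau$. The logarithms of $B$, $K_1$, $N_1^\kappa$, and $1+\dim\mathsf E$ are at most $\kappa^r\log(MK)$. We can therefore choose $r_1$ so that
\begin{equation}\label{eq:small}
16(1+\dim\mathsf E)BK_1^2\tau\le1,\qquad t\le\frac\sigma M,\qquad t\le\frac b{M(N_1^\kappa+M)} .
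\end{equation}
Fix extra kicks $\phi=(0,\phi_1,\dots,\phi_M)\in\mathsf E$ with $\|\phi_n\|\le s_*$, and let $\phi^\perp$ be the component of $\phi$ in $\mathsf W^\perp$. On the open set where $G'$ is onto, define the vector field
\[
Z(x)=G'(x)^+\phi^\perp .
\]
Let $\Theta$ be its time-one map. It is injective on its open domain, and $G\circ\Theta=G+\phi^\perp$.

For a surjective matrix $A$,
\[
d(A^+)=-A^+(dA)A^++(I-A^+A)(dA)^*(AA^*)^{-1}.
\]
So $|Z|\le2K_1\tau$ and $\|Z'\|\le8BK_1^2\tau$ on the balls from Step 2. By \eqref{eq:small}, an integral curve that starts at the center of such a ball stays in it up to time one. If $F(x)$ is good, Liouville's formula now gives
\[
|\Theta(x)-x|\le2K_1\tau,\qquad \det\Theta'(x)\ge e^{-1/2}\ge\tfrac12 .
\]

Define $\mathcal T=F\circ\Theta\circ F^{-1}-\phi$. This map is injective and preserves the $\mathsf W^\perp$ component. It therefore maps good inputs into $\mathsf W$, and the Jacobian of its restriction to $\mathsf W$ equals its full Jacobian. Since $F$ preserves volume, this Jacobian is at least $\frac12$ at every good $\omega=F(x)$. Moreover, $|\mathcal T\omega-\omega|\le t$.

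The trajectory with input $\mathcal T\omega+\phi$ is $\mathsf u(\Theta x)$, and it stays within $t$ of the trajectory with input $\omega$. Its kicks lie in $\mathsf V$ and have norm at most two. Hence $\|\mathsf u_n(\Theta x)\|_\lambda\le\kappa+1+2e\le\kappa+7$ for $n\ge1$. These states lie in $\mathsf X$, where $\cS=\bar\cS$.

\emph{Step 4: change of variables.} Let $\varrho_t(\omega)=\inf\{\varrho(\omega+z):z\in\mathsf W,\ |z|\le t\}$, and define
\[
\pp^\circ(y)=\E_{\bar u}\int_{\{\omega\text{ good}\}}\varrho_t(\omega)\prod_ng_0\bigl(y_n-\cH_nu_n(\omega)\bigr)\,d\omega .
\]
Then $\pp^\circ\le\pp$, and the last inequality in \eqref{eq:small} gives the stated bound on its mass.

For good $\omega$ we have $\varrho_t(\omega)\le\varrho(\mathcal T\omega)$. By \eqref{eq:flat}, we may replace $g_0$ by $g_{\sigma/M}$, and the trajectory by the one with input $\mathcal T\omega+\phi$, at the cost of a factor $(1+1/M)^{mM}\le e^m$. Substituting $\omega'=\mathcal T\omega$ costs a factor of two. Therefore
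\[
\pp^\circ(y)\le2e^m\,\E\prod_ng_{\sigma/M}(y_n-\cH_nv_n),
\]
where $v_1=\cS(u_0)+\eta_1+\phi_1$ and $v_n=\bar\cS(v_{n-1})+\eta_n+\phi_n$. Averaging over $\phi_n=s_*\zeta_n$ proves the lemma.

If $\mathsf V'=\mathsf V$, take $\mathsf V_0=\{0\}$ and $\bar u=u_0$ instead. Then $\mathsf W^\perp=\{0\}$ and $\Theta$ is the identity, so neither $\cc_M$ nor the spread of $u_0$ is used.
\end{proof}

\subsection{Domination by the Inflated Model}
Define
\[
\Gamma=\prod_{n=1}^M\bigl(1+10L\min\{1,\alpha_n/s_*\}\bigr)^{d_0}\bigl(1+4\alpha_n/\sigma\bigr)^m .
\]
We have $\alpha_n\le2^{2-n}\kappa+2\eps$. The terms coming from $\eps$ contribute a factor of at most $e^{d_0+m}$, and the others decay geometrically. Hence
\begin{equation}\label{eq:Gamma}
\log\Gamma\le rd_0\log L\,\log\frac{\kappa L}{s_*}+rm\log^2\frac\kappa\sigma\le m\kappa^r\log\frac2\sigma\,\log\frac{MK}{b\sigma}.
\end{equation}

\begin{lemma}\label{lem:domination}
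Let $z,z'\in\mathsf B$, and let $\Phi,\Phi':H\to\mathsf B$ be continuous and uniformly within $\eps$ of $\bar\cS$. If $\tilde s_n\ge s_*$ for all $n$, then, pointwise in $y$,
\[
\qq[z,\Phi,\tilde s,\tilde h]\le\Gamma\,\qq[z',\Phi',\tilde s+10L\alpha,\tilde h+4\alpha].
\]
\end{lemma}

\begin{proof}
Let $(v_n)$ be the chain on the left. We construct a chain $(v_n')$ that tracks it and uses the same kicks $\eta_n$. Write $z_1=z$ and $z_1'=z'$. For $n\ge2$, write $z_n=\Phi(v_{n-1})$ and $z_n'=\Phi'(v'_{n-1})$. With new independent variables $\zeta_n'$, uniform on the unit ball of $\mathsf V$, set
\[
\phi_n=\Pi(z_n-z_n')+\tilde s_n\zeta_n+\alpha_n\zeta_n',\qquad v_n'=z_n'+\eta_n+\phi_n .
\]
Then $v_n-v_n'=(I-\Pi)(z_n-z_n')-\alpha_n\zeta_n'$. We claim that
\[
\|v_n-v_n'\|\le4\alpha_n,\qquad \|\phi_n\|\le\tilde s_n+10L\alpha_n .
\]
For $n=1$, this follows from $\|z-z'\|\le2\kappa=\alpha_1$. For $n\ge2$, use $\alpha_{n-1}\le2\alpha_n$ and $2\eps\le\alpha_n$. The induction hypothesis gives
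\[
\|(I-\Pi)(z_n-z_n')\|\le\tfrac14\cdot8\alpha_n+\alpha_n=3\alpha_n,\qquad \|z_n-z_n'\|\le(8L+1)\alpha_n ,
\]
and the claim follows.

Condition on all the $\eta_j$ and on $(\zeta_j,\zeta_j')_{j<n}$. The law of $\phi_n$ is then a translate of the convolution of two uniform laws. Its density is at most the inverse volume of a ball of radius $\max\{\tilde s_n,\alpha_n\}$. So its law is at most
\[
\Bigl(\frac{\tilde s_n+10L\alpha_n}{\max\{\tilde s_n,\alpha_n\}}\Bigr)^{d_0}\le\bigl(1+10L\min\{1,\alpha_n/s_*\}\bigr)^{d_0}
\]
times the uniform law on the ball of radius $\tilde s_n+10L\alpha_n$.

By \eqref{eq:flat},
\[
g_{\tilde h_n}(y_n-\cH_nv_n)\le(1+4\alpha_n/\sigma)^mg_{\tilde h_n+4\alpha_n}(y_n-\cH_nv_n').
\]
The product of the right-hand sides depends only on $(\eta_n,\phi_n)_{n\le M}$. Take its expectation and apply the conditional bound successively for $n=M,\dots,1$.
\end{proof}

\subsection{Finite Ensembles}
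Write $\hat\pp_*(y)=\prod_n\hat\pp_n^{\Psi_*}(y_n)$ and $\Gamma'=\Gamma(1+22L\kappa/\sigma)^m$.

\begin{lemma}\label{lem:particles}
With the expectation taken over the seed,
\[
\int\E\,|\hat\pp_*(y)-\qq_*(y)|\,dy\le M\sqrt{\Gamma'/J}.
\]
\end{lemma}

\begin{proof}
Let $\psi_n(v)$ be the density of $(y_n,\dots,y_M)$ in the model $\qq_*$, given $v_n=v$. Every particle has norm at most $\kappa+1+s_n\le22L\kappa$. For such $v$, apply \eqref{eq:flat} to the factor at time $n$. To the later times apply Lemma~\ref{lem:domination}, with the clock shifted by $n$ and with $z=\Phi_*(v)$, $z'=0$. This gives $\psi_n(v)\le\bar\psi_n$, where the function $\bar\psi_n(y_n,\dots,y_M)$ does not depend on $v$ and has integral at most $\Gamma'$.

Fix $y$, and define
\[
A_n=\prod_{j\le n}\hat\pp_j^{\Psi_*}(y_j),\qquad Z_0=\qq_*(y),\qquad Z_n=\frac{A_{n-1}}J\sum_{i=1}^J\psi_n(v_n^i).
\]
Then $Z_M=\hat\pp_*(y)$. Given the earlier ensembles, the $v_n^i$ are independent and identically distributed. The resampling rule gives $\E[Z_n\mid\text{past}]=Z_{n-1}$. Since $\psi_n^2\le\bar\psi_n\psi_n$, it also gives
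\[
\operatorname{Var}(Z_n\mid\text{past})\le J^{-1}A_{n-1}\bar\psi_nZ_{n-1}.
\]
By the Cauchy--Schwarz inequality in the seed and in $y$,
\[
\int\E|Z_n-Z_{n-1}|\,dy\le J^{-1/2}\Bigl(\E\int A_{n-1}\bar\psi_n\,dy\Bigr)^{1/2}\Bigl(\int\qq_*\,dy\Bigr)^{1/2}.
\]
For each seed, $A_{n-1}$ is a probability density in $(y_1,\dots,y_{n-1})$. So the right-hand side is at most $\sqrt{\Gamma'/J}$. Summing over $n$ completes the proof.
\end{proof}

\subsection{Aggregation}
\begin{proof}[Proof of Theorems~\ref{thm:learning} and~\ref{thm:forced}]
Lemmas~\ref{lem:transport} and~\ref{lem:domination} give $\pp^\circ\le2e^m\Gamma\qq_*$. Consider the event
\[
\mathcal E=\{\pp(y)\le2\pp^\circ(y)\}\cap\{\hat\pp_*(y)\ge\qq_*(y)/2\}.
\]
On $\mathcal E$ we have $\pp\le8e^m\Gamma\hat\pp_*$. The first event fails with probability at most $2\int(\pp-\pp^\circ)$. Where the first holds and the second fails,
\[
\pp\le4e^m\Gamma\qq_*\le8e^m\Gamma|\hat\pp_*-\qq_*| .
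\]
By \eqref{eq:Gamma}, we can choose $r_2$ so that $J\ge64e^{2m}\Gamma^2\Gamma'M^4$. Lemmas~\ref{lem:transport} and~\ref{lem:particles} then yield
\[
\Prob(\mathcal E^c)\le2\Prob(\cc_M>K)+3/M .
\]
Outside $\mathcal E$ we use the fallback. Since $\|u_n\|\le\kappa$, inequality \eqref{eq:flat} gives $\pp(y)\le(1+\kappa/\sigma)^{mM}\prod_ng_\kappa(y_n)$ for every $y$. Consequently,
\begin{equation}\label{eq:best}
\E\log\frac{\pp(y)}{\max_{\Psi\in\Sigma_+}\hat\pp^\Psi(y)}\le\mathcal R_0:=\log(8e^m\Gamma)+m\log(1+\kappa/\sigma)\bigl(2M\,\Prob(\cc_M>K)+3\bigr).
\end{equation}
The product of the forecasts \eqref{eq:mix} telescopes to $\hat\pp=|\Sigma_+|^{-1}\sum_\Psi\hat\pp^\Psi$. Hence $\Reg_M\le\log|\Sigma_+|+\mathcal R_0$. Finally,
\[
\log|\Sigma_+|\le(\kappa\log\eps^{-1})^r\le\Bigl(\kappa\log\frac{MK}{b\sigma}\Bigr)^r,
\]
and \eqref{eq:Gamma} bounds $\log\Gamma$. This proves \eqref{eq:main}. The last sentence of Lemma~\ref{lem:transport} gives the case $\mathsf V'=\mathsf V$.
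\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uses}]
Part (i) follows from the chain rule for relative entropy, since each time belongs to at most $\ell$ windows.

For (ii), apply the theorem conditionally on the locations. Take $n_0=\lceil\log_2(80L\kappa)\rceil$, so that $s_n,h_n\le1$ for $n\ge n_0$. The reading $Y$ of the point sensor then has second moment at most $r\kappa^2$ under both $\pp_n$ and $\hat\pp_n$. By the Cauchy--Schwarz inequality,
\[
|\E_{\pp_n}Y-\E_{\hat\pp_n}Y|^2\le r\kappa^2\int\bigl(\sqrt{\pp_n}-\sqrt{\hat\pp_n}\bigr)^2\le r\kappa^2\KL(\pp_n\|\hat\pp_n).
\]
Up to the normalization, these two means are the values at $x_n$ of the two fields in the statement. Neither field depends on $x_n$, so averaging over $x_n$ gives the $L^2$ norm.

For (iii), let $\tilde W_n\propto W_n^{1/2}$ be the normalized weights. Telescoping gives
\[
\prod_n\sum_\Psi\tilde W_n(\Psi)\sqrt{\frac{\hat\pp_n^\Psi(y_n)}{\pp_n(y_n)}}=\frac1{|\Sigma_+|}\sum_\Psi\sqrt{\frac{\hat\pp^\Psi(y)}{\pp(y)}} .
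\]
Apply $-\E\log$ to both sides. By \eqref{eq:best}, the right side becomes at most $\log|\Sigma_+|+\mathcal R_0/2\le\mathcal R$. By the conditional Jensen inequality and the bound $\int\sqrt{\pp\qq}\le1-\frac12\TV(\pp,\qq)^2$, the left side becomes at least $\frac12\sum_n\E\,\TV(\pp_n,\hat\pp_n^{\Psi_n})^2$.
\end{proof}

\section{Supplementary Materials Sections~\ref{sec:det} and~\ref{sec:forced}}

\subsection{Proof of Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If the equation is a function of a random variable $Z$, the average regret of any forecaster is at least the mutual information $I(Z;y)$. Indeed, for each seed the difference is the relative entropy between the marginal law of $y$ and $\hat\pp$.

\emph{Part (i).} Consider $\partial_tu-\Delta u=Ze$ on mean-zero functions. Here $e$ is a multiple of $\cos x_1$ with norm one, and $Z$ is uniform on $[0,1]$. The linearized flow is contractive, so $\cc_M\le1$. With the sensor $\langle\cdot,e\rangle$,
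\[
y_n=Z+e^{-nT}(\langle u_0,e\rangle-Z)+\sigma\xi_n .
\]
The sample mean estimates $Z$ with mean squared error at most $C/M$. The Gaussian maximum entropy bound gives $I(Z;y)\ge-\frac12\log(2\pi\mathrm e\,C/M)$.

\emph{Part (ii).} Let $\mathcal P$ project onto constant fields, so that \eqref{eq:pde} is a polynomial ODE. Take $d_*=4$, $T=10$, and $\sigma=1$.

There is a polynomial vector field $\mathcal L$ on $\R^3$, with $\langle\mathcal L(x),x\rangle\le0$ for large $|x|$, whose flow has positive topological entropy on a compact invariant set $\Lambda$. A translate of the Lorenz field is one \cite{MM}. Choose $R$ so that the inequality holds for $|x|\ge R$ and $\Lambda$ lies in the ball $B_{R-1}$. Let $\varphi^t$ be the flow of a compactly supported smooth field that equals $\mathcal L$ on $B_R$. After multiplying both fields by a small constant, we may assume that this field is bounded by one and is $1$-Lipschitz.

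By the variational principle, $\varphi^{T}$ has an ergodic invariant measure of positive entropy on $\Lambda$. Let $Z$ have this law. By Sinai's factor theorem \cite{Sinai}, there is a Borel set $A$ such that the bits $1_A(\varphi^{nT}Z)$ are independent and nondegenerate. Gaussian convolution is injective, so the laws of $Z+\xi_1$ given $Z\in A$ and given $Z\notin A$ differ. Denote their total variation distance by $10\delta>0$. If $Z'$ is independent of $\xi_1$ jointly with $Z$, and $|Z'-Z|\le3\delta$, then the corresponding distance for $Z'+\xi_1$ is at least $7\delta$. By Pinsker's inequality,
\begin{equation}\label{eq:bit}
I\bigl(1_A(Z);Z'+\xi_1\bigr)\ge c_0>0 .
\end{equation}

Fix an even $\ell\ge12$ with $(8+R)2^{-\ell}\le1$. For $\theta\in B_R$, consider
\[
\dot\chi=(\chi^2+M^{-2})(1-\chi),\qquad \dot x=(1-\chi)^\ell(\theta-x)+\chi^\ell\mathcal L(x).
\]
The sensors read $x$, and the initial law is uniform on $[-\frac12,-\frac12+\frac\delta{16}]\times B_R$. The variable $\chi$ moves monotonically toward $1$, and $|x(t)|\le\max\{|x(0)|,R\}$. So Conditions~\ref{cond:pde} and~\ref{cond:init} hold with constants independent of $M$ and $\theta$.

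Let $(\bar\chi,\bar x)$ be the solution that starts at $(-\frac12,\theta)$, and let $t_1$ be the time at which $\bar\chi=\frac12$. Using $\bar\chi$ as the variable of integration, we find, as $M\to\infty$,
\[
t_1=\pi M+o(M),\qquad \int_\delta^{t_1}\bigl[(1-\bar\chi)^\ell-\bar\chi^\ell\bigr]dt=\pi M+o(M),\qquad
|\bar x(t_1)-\theta|\le\int_0^{t_1}\bar\chi^\ell dt\le2^{3-\ell}.
\]
A solution with random initial data has $\chi(t)=\bar\chi(t+t')$ for some $t'\in[0,\delta]$. The distance $|x(t)-\bar x(t+t')|$ has logarithmic derivative at most $\chi^\ell-(1-\chi)^\ell\le1$. Hence, for large $M$,
\begin{equation}\label{eq:forget}
|x(t)-\bar x(t+t')|\le2Re^{-2M}\qquad(t_1\le t\le t_1+M).
\end{equation}

For $t\ge t_1$ we have $1-\bar\chi\le\frac12e^{-(t-t_1)/4}$. Put $\tau(t)=\int_{t_1}^t\bar\chi^\ell$ and $z(t)=\varphi^{-\tau(t)}\bar x(t)$. Then
\[
|\dot z|\le2Re^{t-t_1}(1-\bar\chi)^\ell\le2^{1-\ell}Re^{-2(t-t_1)} .
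\]
So $z(t)$ has a limit $z_\infty(\theta)$, which is continuous in $\theta$ and satisfies
\[
|z_\infty(\theta)-\theta|\le1,\qquad |\bar x(t)-\varphi^{\tau(t)}z_\infty(\theta)|\le e^{-(t-t_1)} .
\]
For $z\in\Lambda$, Brouwer's theorem gives a fixed point of $\theta\mapsto z+\theta-z_\infty(\theta)$ in $B_R$. Thus the range of $z_\infty$ contains $\Lambda$.

Let $t_2=t_1+\int_{t_1}^\infty(1-\bar\chi^\ell)$, which does not depend on $\theta$. Then $\tau(t)=t-t_2+o(1)$ uniformly for $t\ge t_1+M/2$. Choose $\theta$ as a Borel function of $Z$ with $z_\infty(\theta)=\varphi^{t_2}Z$. Together with \eqref{eq:forget}, this gives
\[
|x(t)-\varphi^tZ|\le\delta+o(1)\le3\delta\qquad(t_1+M/2\le t\le t_1+M).
\]
This interval contains at least $M/20-1$ observation times. Since the bits are independent, $I(Z;y)$ is at least the sum of $I(1_A(\varphi^{nT}Z);y_n)$ over those times. By \eqref{eq:bit}, $I(Z;y)\ge c_0(M/20-1)$.
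\end{proof}

\subsection{A Priori Bounds for the Examples}\label{app:examples}
\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Condition~\ref{cond:pde}(I) is immediate. We show that, for kicks of norm at most one, $\sup_{t\ge0}\|u(t)\|$ is bounded by a polynomial in $\nu^{-1}$ and $\|u_0\|$. One application of this bound determines $U$. A second, to data of norm $U$, determines $\kappa$.

Write $|u|_j=\|(-\Delta)^{j/2}u\|_{L^2}$. We use the following fact repeatedly. If $j\le2$ and $\frac d{dt}|u|_j^2+\nu|u|_j^2\le A$ between kicks, then summing a geometric series gives
\[
\sup_t|u(t)|_j\le|u_0|_j+\frac{r(1+\sqrt{A/\nu})}{1-e^{-\nu T/2}} .
\]

\emph{Navier--Stokes.} The enstrophy identity gives $\frac d{dt}|u|_1^2+\nu|u|_1^2\le|f|_0^2/\nu$, which bounds $|u|_1$. By Ladyzhenskaya's inequality and interpolation,
\[
\tfrac12\tfrac d{dt}|u|_2^2+\nu|u|_3^2\le r|u|_1^{3/2}|u|_3^{3/2}+|f|_1|u|_3 .
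\]
Young's inequality and the fact above now bound $|u|_2$.

\emph{Allen--Cahn.} Comparison with $\dot z=z-z^3$ shows that $\|u(t)\|_{L^\infty}\le\max\{1,\|u(0)\|_{L^\infty}\}$ between kicks, and that $\|\cS(u)\|_{L^\infty}\le(1-e^{-2T})^{-1/2}$. This bounds the trajectory in $L^\infty$. We conclude from
\[
\tfrac12\tfrac d{dt}|u|_2^2+\nu|u|_3^2\le(1+3\|u\|_{L^\infty}^2)\,|u|_0^{2/3}|u|_3^{4/3}.
\]

\emph{Cahn--Hilliard.} The energy $E(u)=\int\frac\nu2|\nabla u|^2+\frac14(u^2-1)^2$ decreases between kicks, and
\[
\tfrac12\tfrac d{dt}|u|_{-1}^2+2E(u)\le2\pi^2,\qquad \nu|u|_1^2\le2E(u)\le r(1+|u|_1)^4 .
\]
These inequalities bound $|u|_{-1}$. Integrating the first over one step gives $2TE(\cS(u))\le\frac12|u|_{-1}^2+2\pi^2T$. This bounds $|u|_1$ at the kicks, and then at all times. Finally,
\[
\tfrac12\tfrac d{dt}|u|_2^2+\nu|u|_4^2\le r(1+\|u\|_{L^\infty}^2)\,|u|_2|u|_4 .
\]
Since $\|u\|_{L^\infty}\le r|u|_1^{5/6}|u|_4^{1/6}$ and $|u|_2\le|u|_1^{2/3}|u|_4^{1/3}$, the power of $|u|_4$ on the right is at most $5/3$. Young's inequality bounds $|u|_2$.

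For the last assertion, increase $\kappa$ until $\kappa^{r_0}=N$. Then $\mathsf V'=\mathsf V$ and $\kappa\le N$, so Theorem~\ref{thm:forced} applies.
\end{proof}

\end{document}
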